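\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\ellbar}{\underline{\ell}}

\title{Sharp Limits of Total-Variation Stability\\ for the Running Maximum of a Controlled Load}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In their model of data center peak charges, Carmona and Cui prove that the running maximum of a controlled reflected load is Lipschitz in total variation with respect to the initial state. They assume a constant volatility, which makes the gap between two coupled loads monotone. We determine how far these two properties can be relaxed.

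For bounded elliptic volatilities with two bounded load derivatives, such that the volatility and its first derivative have a concave modulus $\omega$ in time, the estimate holds in expectation throughout the class if and only if $\int_0^1\omega(r)r^{-1}dr<\infty$. Otherwise we construct volatilities arbitrarily close to a constant for which, under every control, the increments of the maxima from any two distinct initial loads are mutually singular measures until the first reflection. For constant volatility, the maximum is stable under all additive gaps of modulus $\omega$ if and only if $\int_0^1\omega(r)r^{-3/2}dr<\infty$.

Finally, for Brownian motion and an arbitrary continuous deterministic gap, we find the expected total variation up to universal factors and an additive error of the order of the uniform norm of the gap. We also characterize the gaps which produce mutual singularity.
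\end{abstract}

\section{Introduction}

A large consumer of electricity pays for its peaks as well as for its energy. In the data center model of Carmona and Cui \cite{CC}, the load $L$ is a controlled mean-reverting diffusion reflected at a lower level, and the peak charge is an integral against $dM$, where $M$ is the running maximum of $L$. Under a constant tariff this integral is a function of the final peak. Under a tariff which follows the condition of the grid, it also matters when the peaks are set. The natural distance between two peak histories is then the total variation, since $\EE\,\TV(M'-M)$ is the supremum of $\EE\int\kappa_s\,d(M'-M)_s$ over predictable $\kappa$ with $|\kappa|\le1$.

Carmona and Cui prove that
\begin{equation}\label{fo:CC}
\TV(M'-M)\le 2|\ell'-\ell|+|m'-m|
\end{equation}
for two systems started from $(\ell,m)$ and $(\ell',m')$ with the same noise and control \cite[Proposition 3.3]{CC}. The proof rests on a deterministic bound for two paths whose gap is monotone \cite[Lemma 3.2]{CC}. If the volatility depends on the load, or if the load is recorded with a rough error, the gap typically has infinite variation. We ask what remains of \eqref{fo:CC} in these cases.

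The best general estimate we know is that of Falkowski and S{\l}omi\'nski \cite{FS}: for $p\ge1$, the $p$-variation of the difference of two running maxima is at most that of the gap. It controls the total variation only for gaps of bounded variation. In H\"older norms the corresponding Lipschitz bound fails \cite{FR}. The exponent $1/2$ is known to be critical for other properties of Brownian motion with a variable drift or a moving boundary, such as isolated zeros \cite{ABPR} and heat singularities \cite{BCS}. Closest in spirit to our negative results are two papers on the times of local maxima. Cator \cite{Ca} shows that imperfectly correlated Brownian motions share none, and Vidmar and Warren \cite{VW} give tests for their survival when the increments are resampled outside a given set. Neither paper estimates the measure $dM$, and in our examples the two loads are driven by exactly the same Brownian motion.

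Our contributions are the following.
\begin{itemize}
\item[(i)] In the class $\Sigma_\omega$ of elliptic volatilities which are regular in the load and have modulus $\omega$ in time, an estimate of the form \eqref{fo:CC} holds in expectation for the whole class exactly when $\omega$ is a Dini modulus. For every other modulus, there is an almost constant volatility for which $dM$ and $dM'$ are mutually singular until the first reflection, whatever the control and however close the distinct initial loads (Theorem \ref{th:vol}).
\item[(ii)] For Brownian motion and any continuous deterministic gap, we give matching upper and lower bounds for the expected negative variation of the difference of the maxima, and a necessary and sufficient condition for mutual singularity (Theorem \ref{th:BM}). The bounds involve half a derivative of the gap, where the deterministic theory needs a full one.
\item[(iii)] For the controlled load of \cite{CC}, we give a sharp integral test on the modulus of the gap. In particular, H\"older gaps of order greater than $1/2$ satisfy an almost sure Lipschitz bound, while at order $1/2$ even continuity fails (Theorem \ref{th:gap}).
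\end{itemize}
These results concern the total-variation estimates of \cite{CC}. They do not affect the results of that paper on the value function, where the tariff is constant and uniform estimates suffice.

Several classical ideas enter the proofs. The integral in (iii) is the one in the Dvoretzky--Erd\H os test \cite{DE}. Our crossing estimate for irregular boundaries is a parabolic analogue of the Beurling--Dahlberg criterion for minimal thinness and of the quasiadditivity of capacity \cite{Da,Ai}. The singularity in (i) is suggested by Rogozin's theorem that a L\'evy process of infinite variation enters both half-lines immediately \cite{Ro}. The frequencies in our examples are chosen by a device of Oskolkov \cite{Os}.

\section{The Reflected Load and Its Running Maximum}

\subsection{State process}
Fix $T>0$ and a Brownian motion $W$ on $[0,\infty)$, in a filtration $(\cF_t)$ satisfying the usual conditions. A control is a progressively measurable process $\delta$ with values in $[\underline\delta,\overline\delta]$, where $\underline\delta<0<\overline\delta$. Given $\lambda>0$, a bounded continuous function $\Theta$, and an initial state with $\ellbar\le\ell\le m$, the load and its maximum are
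\begin{equation}\label{fo:load}
\begin{gathered}
dL_s=b_s\,ds+\sigma(s,L_s)\,dW_s+dK_s,\qquad b_s=-\lambda(L_s-\Theta_s)+\delta_s,\\
L_0=\ell,\qquad M_s=m\vee\max_{u\le s}L_u.
\end{gathered}
\end{equation}
Here $K$ is the minimal nondecreasing process keeping $L\ge\ellbar$. The model of \cite{CC} has $\sigma$ constant. A prime denotes the solution started from $(\ell',m')$ with the same $W$ and the same process $\delta$.

A \emph{modulus} is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ which vanishes exactly at $0$. We set $[h]_\omega=\sup_{s\ne t}|h_t-h_s|/\omega(|t-s|)$, and write $[h]_{1/3}$ when $\omega(r)=r^{1/3}$. The class $\Sigma_\omega$ consists of the functions $\sigma$ on $[0,\infty)\times\RR$ which are $C^2$ in $\ell$ and satisfy
\[
\inf\sigma>0,\qquad \sigma,\ \sigma_\ell,\ \sigma_{\ell\ell}\text{ bounded},\qquad
\sup_\ell\bigl([\sigma(\cdot,\ell)]_\omega+[\sigma_\ell(\cdot,\ell)]_\omega\bigr)<\infty .
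\]
For such $\sigma$, standard estimates for the Skorokhod map give a pathwise unique solution of \eqref{fo:load}. They also bound all moments of $\|L\|_\infty$, $[L]_{1/3}$ and $K_T$, uniformly over controls and over bounded sets of initial loads. Path norms and variations are taken on $[0,T]$ unless stated otherwise, and $\|\cdot\|_p$ with $p<\infty$ is the norm of $L^p(\PP)$.

\subsection{Records and excursions}
For a continuous path $x$, let $\bar x_t=\max_{s\le t}x_s$. The measure $d\bar x$ is carried by the closed set of \emph{records} $\cR(x)=\{t:x_t=\bar x_t\}$. The components of $(0,T)\setminus\cR(x)$ are the \emph{excursions} of $x$.

We use three general facts. First, by \cite[Theorem 2.1]{FS} with $p=1$,
\begin{equation}\label{fo:FS}
\TV(\bar y-\bar x)\le\TV(y-x).
\end{equation}
Second, the initial maxima can be removed:
\begin{equation}\label{fo:initial}
\TV(m'\vee\bar y-m\vee\bar x)\le\TV(\bar y-\bar x)+\|y-x\|_\infty+|m'-m|.
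\end{equation}
Indeed, $m'\vee\bar y-m\vee\bar y$ is monotone, with variation at most $|m'-m|$. On the interval where exactly one of $\bar x,\bar y$ exceeds $m$, the function $m\vee\bar y-m\vee\bar x$ is monotone, of constant sign, and bounded by $\|y-x\|_\infty$. It vanishes before this interval and equals $\bar y-\bar x$ after it.

Third, let $X$ be a continuous semimartingale, $Z=\bar X-X$, and $\alpha_t=\sup\{s<t:Z_s=0\}$, with $\alpha_0=0$. The balayage formula \cite[Theorem VI.4.2]{RY} states that for every bounded predictable $k$,
\begin{equation}\label{fo:balayage}
k_{\alpha_t}Z_t=\int_0^tk_{\alpha_s}\,dZ_s .
\end{equation}
Note that $\alpha_t=t$ at all but countably many records, hence $d\bar X$-almost everywhere.

\section{Preliminary Estimates}

Put $r_n=2^{-n}T$. Let $\cI_n(x)$ be the family of intervals $[ir_n,(i+1)r_n]\subset[0,T]$ which meet $\cR(x)$. For $I\in\cI_n(x)$, let $\hat I$ be the interval from the first to the last record in $I$. We write $\osc_Ih=\sup_Ih-\inf_Ih$.

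\begin{lemma}[Pathwise bound]\label{le:path}
For continuous $x$ and $h$, with $e$ ranging over the excursions of $x$,
\[
\TV(\overline{x+h}-\bar x)\le2\|h\|_\infty+2\sum_e\osc_eh+2\liminf_{n\to\infty}\sum_{I\in\cI_n(x)}\osc_{\hat I}h .
\]
\end{lemma}

\begin{proof}
Let $N=\overline{x+h}-\bar x$. For $s<t$ we have $N_t\le N_s\vee\max_{[s,t]}h$. If $s\in\cR(x)$, then also $N_s\ge h_s$, so that
\[
(N_t-N_s)^+\le\osc_{[s,t]}h .
\]
The function $N$ is continuous and is nondecreasing on each excursion. Its positive variation can therefore be computed with partitions contained in $\cR(x)\cup\{T\}$. Let $\pi_n$ consist of $T$ and the endpoints of the intervals $\hat I$, $I\in\cI_n(x)$. These partitions increase to a dense subset of $\cR(x)\cup\{T\}$, so the positive variation is the limit of the corresponding sums along $\pi_n$. Each interval of $\pi_n$ is the closure of an excursion or one of the $\hat I$. Finally, $\TV(N)$ is twice the positive variation minus $N_T-N_0$, and $\|N\|_\infty\le\|h\|_\infty$.
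\end{proof}

\begin{lemma}[Number of record intervals]\label{le:count}
Let $\sigma\in\Sigma_\omega$ for some $\omega$, and let $\nu_n=\#\cI_n(L)$. Then $\|\nu_n\|_2\le Cr_n^{-1/2}$, uniformly over controls and bounded sets of initial loads. At most $\nu_n$ excursions of $L$ are longer than $r_n$.
\end{lemma}

\begin{proof}
The left endpoints of such excursions are records more than $r_n$ apart, which gives the last assertion.

Continue $L$ to $[0,2T]$, with $\Theta$ frozen and $\delta=0$ after $T$, and write $r=r_n$. For $I\in\cI_n(L)$, let $S_I$ be the first record in $I$, and set
\[
\xi_I=\Bigl(\int_{S_I}^{S_I+r}\sigma(s,L_s)\,dW_s\Bigr)^+ .
\]
Given $\cF_{S_I}$, the integral is centered, with second moment at least $cr$ and fourth moment at most $Cr^2$. Hence $\EE[\xi_I\mid\cF_{S_I}]\ge c\sqrt r$. Since $K$ is nondecreasing,
\[
\xi_I\le\bar L_{S_I+r}-\bar L_{S_I}+r\sup_{[0,2T]}|b|,
\qquad\text{so}\qquad
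\sum_I\xi_I\le2(\bar L_{2T}-\ell)+T\sup_{[0,2T]}|b| .
\]
The right side is bounded in $L^2$. Extend $\xi_I-\EE[\xi_I\mid\cF_{S_I}]$ by zero when $I\notin\cI_n(L)$. For intervals whose indices have the same parity, these variables are orthogonal, and their variances sum to at most $CT$. Thus $\sum_I\EE[\xi_I\mid\cF_{S_I}]$ is bounded in $L^2$, and it dominates $c\sqrt r\,\nu_n$.
\end{proof}

Both counterexamples use the following function.

\begin{lemma}[An oscillating function]\label{le:g}
Let $\omega$ be a modulus with $\int_0^1\omega(r)r^{-3/2}dr=\infty$. There are periods $p_0=1$, $0<p_j\le10^{-4}p_{j-1}$, and amplitudes $\beta_j=\omega(p_j)\le\beta_{j-1}/100$, such that
\[
g(t)=\sum_{j\ge1}\beta_j\cos(2\pi t/p_j),\qquad t\in\RR,
\]
has the following properties. We denote partial sums and tails by $g_{<j}$, $g_{\ge j}$ and $g_{>j}$, and call $j$ \emph{flat} if $\beta_{j-1}=100\beta_j$.
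\begin{itemize}
\item[(a)] $[g]_\omega<\infty$, $\ |g_{>j}|\le\beta_j/99$, and $|g_{<j}'|\le7\beta_{j-1}/p_{j-1}\le0.07\,\beta_j/p_j$.
\item[(b)] $\sum_j\beta_jp_j^{-1/2}=\infty$.
\item[(c)] If moreover $\int_0^1\omega(r)r^{-1}dr=\infty$, then $\sum_{j\text{ flat}}\beta_j\log(p_{j-1}/p_j)=\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
By concavity and the assumption, $\omega(r)/r$ increases to $\infty$ as $r\downarrow0$. Let $p_j$ be the largest $r$ such that
\[
\omega(r)\le\beta_{j-1}/100\qquad\text{and}\qquad\omega(r)/r\ge100\,\beta_{j-1}/p_{j-1}.
\]
Then $p_j\le10^{-4}p_{j-1}$, and summing geometric series gives the last two claims of (a). For $p_j\le r\le p_{j-1}$ they yield $|g(t+r)-g(t)|\le7r\beta_{j-1}/p_{j-1}+3\beta_j\le10\,\omega(r)$. Since $g$ is bounded, $[g]_\omega<\infty$.

One of the two defining inequalities is an equality at $p_j$. On $[p_j,p_{j-1}]$ we therefore have $\omega(r)\le100\beta_j$ if $j$ is flat, and $\omega(r)\le100\,r\beta_{j-1}/p_{j-1}$ otherwise. The integral of $\omega(r)r^{-3/2}$ over this interval is at most $200\max(\beta_jp_j^{-1/2},\beta_{j-1}p_{j-1}^{-1/2})$, which gives (b). The integral of $\omega(r)/r$ is at most $100\beta_j\log(p_{j-1}/p_j)$ in the first case and $100\beta_{j-1}$ in the second. Since $\sum_j\beta_j<\infty$, (c) follows.
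\end{proof}

\section{Load-Dependent Volatility}

\begin{theorem}[The Dini threshold]\label{th:vol}
Let $\omega$ be a modulus.
\begin{itemize}
\item[(i)] If $\int_0^1\omega(r)r^{-1}dr<\infty$ and $\sigma\in\Sigma_\omega$, then
\[
\EE\,\TV(M'-M)\le C\bigl(|\ell'-\ell|+|m'-m|\bigr),
\]
with $C$ uniform over controls and bounded sets of initial loads.
\item[(ii)] If $\int_0^1\omega(r)r^{-1}dr=\infty$, take $g$ from Lemma \ref{le:g} and any $\sigma_0,\varepsilon>0$, and set
\begin{equation}\label{fo:example}
\sigma(t,\ell)=\sigma_0\exp\bigl(\varepsilon g(t)\arctan\ell\bigr).
\end{equation}
Then $\sigma\in\Sigma_\omega$. For every control and all initial states with $\ellbar<\ell<\ell'$, the measures $dM$ and $dM'$ are almost surely mutually singular on $[0,\zeta]$, where $\zeta=T\wedge\inf\{t:L_t=\ellbar\}$. In particular,
\begin{equation}\label{fo:lower}
\TV(M'-M)\ge2(M_\zeta-m)-|m'-m|\qquad\text{almost surely.}
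\end{equation}
\end{itemize}
\end{theorem}

The variable $M_\zeta-m$ does not depend on $(\ell',m')$, and it is almost surely positive when $m=\ell$. Thus \eqref{fo:lower} excludes every modulus of continuity with respect to the initial state.

\subsection{The upper bound}

\begin{proof}[Proof of Theorem \ref{th:vol}(i)]
Assume $\ell\le\ell'$, and write $\Delta=L'-L$, $\sigma_s=\sigma(s,L_s)$ and $\sigma'_s=\sigma(s,L'_s)$. The loads agree after they meet, and $K'$ does not increase before they meet. Hence
\[
0\le\Delta=\Delta_0+U-A,\qquad U=\int_0^\cdot(\sigma'_s-\sigma_s)\,dW_s,\qquad A=\lambda\int_0^\cdot\Delta_s\,ds+K-K',
\]
where $A$ is nondecreasing. Since $|\sigma_s'-\sigma_s|\le C\Delta_s$, the Burkholder--Davis--Gundy (BDG) inequality, Gronwall's lemma and Kolmogorov's criterion show that $\|\Delta\|_\infty$, $[U]_{1/3}$ and $A_T$ have $L^p$ norms at most $C_p\Delta_0$. By \eqref{fo:initial}, it suffices to prove $\EE\,\TV(\bar L'-\bar L)\le C\Delta_0$.

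The ratio
\[
\rho_s=\frac{\sigma'_s}{\sigma_s}=\exp\int_0^{\Delta_s}\frac{\sigma_\ell}{\sigma}(s,L_s+z)\,dz
\]
is positive, continuous and bounded, and $|\rho_s-1|\le C\Delta_s$. The definition of $\Sigma_\omega$ gives, for $s<t$,
\begin{equation}\label{fo:rho}
|\rho_t-\rho_s|\le\Xi\,\bigl(\omega(t-s)+(t-s)^{1/3}\bigr)+C(A_t-A_s),
\end{equation}
where $\Xi=C\|\Delta\|_\infty(1+[L]_{1/3})+C[U]_{1/3}$ satisfies $\|\Xi\|_2\le C\Delta_0$.

We compare $L'$ with the path obtained by freezing $\rho$ during each excursion of $L$. By \eqref{fo:balayage} with $X=L$,
\[
x_t:=\int_0^t\rho_{\alpha_s}\,dL_s=\int_0^t\rho_s\,d\bar L_s-\rho_{\alpha_t}(\bar L_t-L_t).
\]
Therefore $\bar x=\int_0^\cdot\rho\,d\bar L$ and $\cR(x)=\cR(L)$, and $\EE\,\TV(\bar x-\bar L)\le C\Delta_0$. Moreover $L'=\ell'+x+k+V$, with
\[
k=\int_0^\cdot(\rho_s-\rho_{\alpha_s})\sigma_s\,dW_s,\qquad
V=-A+\int_0^\cdot(1-\rho_{\alpha_s})(b_s\,ds+dK_s).
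\]
As $\EE\,\TV(V)\le C\Delta_0$, inequality \eqref{fo:FS} reduces the problem to bounding $\EE\,\TV(\overline{x+k}-\bar x)$.

Let $k^N=\int_0^\cdot\one_{\{s-\alpha_s>r_N\}}dk_s$. Then $\EE\|k^N\|_\infty\le C\Delta_0$, and $\|k^N-k\|_\infty\to0$ in $L^2$. Apply Lemma \ref{le:path} to $x$ and $k^N$. Its last term vanishes, because $k^N$ is constant on each $\hat I$ when $n>N$. On an excursion $(\alpha,d)$, the oscillation of $k^N$ is at most the sum of the oscillations of $k$ over the nonempty windows
\[
\bigl(\alpha+r_n,\ (\alpha+2r_n)\wedge d\bigr],\qquad1\le n\le N .
\]
For fixed $n$ there are at most $\nu_n$ windows. They lie in distinct excursions, and their successive endpoints are stopping times. The BDG inequality in $L^1$, \eqref{fo:rho} and Lemma \ref{le:count} bound the expected sum of their oscillations by
\[
C\sqrt{r_n}\;\EE\bigl[\nu_n\,\Xi\,(\omega(r_n)+r_n^{1/3})+A_T\bigr]\le C\Delta_0\bigl(\omega(r_n)+r_n^{1/3}\bigr).
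\]
This is summable in $n$ by the Dini condition, so $\EE\,\TV(\overline{x+k^N}-\bar x)\le C\Delta_0$ for all $N$. Total variation is lower semicontinuous under uniform convergence. Fatou's lemma along an almost surely convergent subsequence completes the proof.
\end{proof}

\subsection{Mutual singularity}

The idea is to follow the displacement of $L'$ over those excursions of $L$ which start at a common record. These displacements are always summable. If the common records carried positive mass, the oscillations of $g$ would make their expected sum infinite.

\begin{proof}[Proof of Theorem \ref{th:vol}(ii)]
Lemma \ref{le:g}(a) gives $\sigma\in\Sigma_\omega$. On $[0,\zeta]$ there is no reflection, and $\Delta=L'-L$ solves a linear equation with bounded coefficients, so it stays positive. Hence, almost surely,
\[
\zeta_n=\zeta\wedge\inf\{t:L'_t\ge n\text{ or }\Delta_t\le1/n\}
\]
equals $\zeta$ for large $n$. Fix $n$ with $\ell'<n$ and $\Delta_0>1/n$. Let $X,X'$ agree with $L,L'$ up to $\zeta_n$, and then continue for all time with volatility \eqref{fo:example}, no drift and no reflection. Their drifts are bounded. We denote the drifts by $b,b'$ and the volatilities by $\sigma_s,\sigma_s'$, and we put $Z=\bar X-X$ and $Z'=\bar X'-X'$. Constants may depend on $n$, $\sigma_0$, $\varepsilon$ and the initial states. We shall prove that
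\[
\mathfrak m:=\EE\int_0^{\zeta_n}\one_{\{Z'_s=0\}}\,d\bar X_s=0 .
\]
Call an excursion $(\alpha,d)$ of $X$ on $[0,\infty)$ \emph{shared} if $Z'_\alpha=0$, and let $T_1=T+1$.

\medskip\noindent\emph{Step 1: summability.} We claim that
\begin{equation}\label{fo:summable}
\EE\sum_{(\alpha,d)\text{ shared},\ d\le T_1}|X'_d-X'_\alpha|<\infty .
\end{equation}
For a shared excursion, $X'_d-X'_\alpha=(\bar X'_d-\bar X'_\alpha)-Z'_d$. The first terms sum to at most $\bar X'_{T_1}-\ell'$.

For $a>0$, let $d_1<d_2<\cdots$ be the right endpoints of the shared excursions with $Z'_d>a$. They do not accumulate, because $Z'$ is continuous, and they are stopping times. Let $e_i$ be the first zero of $Z'$ after $d_i$. Then $e_i<d_{i+1}$, and $\bar X'$ is constant on $[d_i,e_i]$. Consequently
\[
\sum_{d_i\le T_1}Z'_{d_i}\le Z'_{T_1}+\int_0^{T_1}\sum_i\one_{(d_i,e_i]}(s)\,dX'_s .
\]
The integrand is predictable with values in $\{0,1\}$, so the expectation of the right side is bounded independently of $a$. Letting $a\downarrow0$ proves \eqref{fo:summable}.

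\medskip\noindent\emph{Step 2: counting.} Let $N_\eta$ be the number of shared excursions in which $Z$ reaches $\eta$ by time $\zeta_n$. We claim that
\begin{equation}\label{fo:many}
\liminf_{\eta\downarrow0}\eta\,\EE N_\eta\ge\mathfrak m .
\end{equation}
Put $t_0=0$. Let $S_i$ be the first time after $t_{i-1}$ at which $Z=\eta$, and let $t_i$ be the next zero of $Z$. Set
\[
H_s=\one_{\{Z'_{\alpha_s}=0\}}\sum_i\one_{(t_{i-1},S_i]}(s).
\]
Formula \eqref{fo:balayage} with $k=\one_{\{Z'=0\}}$ gives $\int_0^{\zeta_n}H\,dZ\le\eta N_\eta+\eta$. Also, $H=\one_{\{Z'=0\}}$ almost everywhere for $d\bar X$, and $H\le\one_{\{Z\le\eta\}}$. Since $dZ=d\bar X-dX$,
\[
\eta\,\EE N_\eta+\eta\ge\mathfrak m-C\,\EE\int_0^T\one_{\{Z_s\le\eta\}}\,ds .
\]
By ellipticity and the occupation formula, the zero set of $Z$ is Lebesgue null. The last term thus tends to zero, which proves \eqref{fo:many}.

\medskip\noindent\emph{Step 3: choice of scales.} Let $\Lambda>1$ be a large constant, to be fixed in Step 4. Call $\eta\in\{2^{-1},2^{-2},\dots\}$ \emph{admissible} if, for some flat index $j=j(\eta)$,
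\begin{equation}\label{fo:admissible}
\Lambda p_j\le\eta^2\le p_{j-1}/\Lambda,\qquad\Lambda\eta\le\beta_j\le1/\Lambda .
\end{equation}
The first condition determines $j$ from $\eta$. For given $j$, it holds for at least $\log_4(p_{j-1}/p_j)-2\log_4\Lambda-1$ values of $\eta$. The values with $\beta_j<\Lambda\eta$ contribute at most $\Lambda$ to $\sum_\eta\beta_{j(\eta)}$, and only finitely many values have $\beta_j>1/\Lambda$. Lemma \ref{le:g}(c) and $\sum_j\beta_j<\infty$ therefore give
\begin{equation}\label{fo:diverge}
\sum_{\eta\text{ admissible}}\beta_{j(\eta)}=\infty .
\end{equation}

\medskip\noindent\emph{Step 4: displacement at one scale.} Let $\eta$ be admissible, $j=j(\eta)$ and $\beta=\beta_j$. Let $S$ be a stopping time and $y$ an $\cF_S$-measurable variable. Define
\[
D=\inf\{t>S:|X_t-X_S|=\eta\},\qquad E=\{X_D=X_S+\eta\}.
\]
We claim that, if $\Lambda$ is large enough,
\begin{equation}\label{fo:displace}
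\EE\bigl[\,|X'_D-y|\,\one_{E\cap\{D\le S+1\}}\bigm|\cF_S\bigr]\ge c\beta\eta\qquad\text{on }\{S\le\zeta_n\}.
\end{equation}
In this step, expectations and $L^p$ norms are conditional on $\cF_S$, and constants do not depend on $\Lambda,\eta,S,y$. Ellipticity and the bounds on the coefficients give the usual exit estimates
\[
\|D-S\|_p\le C_p\eta^2,\qquad\Bigl\|\sup_{[S,D]}|X'-X'_S|\Bigr\|_p\le C_p\eta .
\]
They also give $c_1>0$ such that $|X-X_S|\le\eta/2$ on $[S,S+c_1\eta^2]$ with probability at least $1/2$.

Write $O(\beta/\Lambda)$ for a process whose supremum norm on $[S,D]$ has $L^p$ norm at most $C_p\beta/\Lambda$ for each $p$. Since $j$ is flat, $|g'_{<j}|\le700\beta/p_{j-1}$. By \eqref{fo:admissible}, each of
\[
g_{\ge j}^2,\qquad g_{<j}-g_{<j}(S),\qquad X-X_S,\qquad X'-X'_S
\]
is $O(\beta/\Lambda)$. Let $\sigma_*=\sigma_0\exp(\varepsilon g_{<j}(S)\arctan X_S)$. Taylor's formula gives
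\[
\sigma_s=\sigma_*\bigl(1+\varepsilon g_{\ge j}(s)\arctan X_S\bigr)+O(\beta/\Lambda).
\]
The same holds with primes, where $\sigma'_*$ is defined from $X'_S$. With $\theta=\sigma'_*/\sigma_*$ we obtain
\[
v_s:=\sigma'_s-\theta\sigma_s=\gamma\,g_{\ge j}(s)+O(\beta/\Lambda),\qquad
\gamma=\varepsilon\sigma'_*(\arctan X'_S-\arctan X_S).
\]
Because $S\le\zeta_n$, we have $c\le\gamma\le C$. For $t\in[S,D]$, put
\[
V_t=\int_S^tv_s\,dW_s,\qquad Q_t=\int_S^t\sigma_sv_s\,ds,\qquad Y_t=X_t-X_S+\eta\in[0,2\eta].
\]
Then, for large $\Lambda$,
\begin{equation}\label{fo:three}
\Bigl\|\sup_{[S,D]}|V|\Bigr\|_4\le C\beta\eta,\qquad
\|Q_D\|_2\le\frac{C\beta\eta^2}{\Lambda},\qquad
\EE\int_S^DY_sv_s^2\,ds\ge c\beta^2\eta^3 .
\end{equation}
The first bound is the BDG inequality. For the second, note that $\sigma_sv_s=\sigma_*\gamma g_{\ge j}(s)+O(\beta/\Lambda)$, and that the integral of $g_{\ge j}$ over any interval is at most $C\beta p_j\le C\beta\eta^2/\Lambda$ in absolute value. For the third, $|g_{\ge j}|\ge\beta/4$ on two thirds of any interval of length $p_j$, and $p_j\le c_1\eta^2$ once $\Lambda\ge1/c_1$. Restricting to $[S,S+c_1\eta^2]$ and to the event that $|X-X_S|\le\eta/2$ there gives the lower bound $(c-C\Lambda^{-2})\beta^2\eta^3$.

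Now let $z=y-X'_S-\theta\eta$, $G=V-z$ and $a=|z|+\beta\eta$. Since $Y_D=2\eta\one_E$, It\^o's formula for $YG^2$ gives
\[
2\eta\,\EE[G_D^2\one_E]=\eta z^2+\EE\int_S^DY_sv_s^2\,ds+2\,\EE\int_S^DG_s\,dQ_s+\EE\int_S^DG_s^2b_s\,ds .
\]
Integration by parts shows that $\EE\int_S^DG\,dQ=\EE[G_DQ_D]$. By \eqref{fo:three} and $\eta\le1/\Lambda$, the last two terms are at most $C\eta a^2/\Lambda$ in absolute value. The first two add up to at least $c\eta a^2$. For large $\Lambda$ we get $\EE[G_D^2\one_E]\ge ca^2$. As $\|G_D\|_4\le Ca$, H\"older's inequality yields
\[
\EE[\,|G_D|\one_E]\ge ca .
\]
The event $\{D>S+1\}$ has probability at most $C\eta^4$, so it contributes at most $Ca\eta^2$ to this expectation. Finally, on $E$,
\[
X'_D-y=G_D+\int_S^D(b'_s-\theta b_s)\,ds,
\]
and the integral has $L^1$ norm at most $C\eta^2\le C\beta\eta/\Lambda$. Fixing $\Lambda$ large proves \eqref{fo:displace}.

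\medskip\noindent\emph{Step 5: conclusion.} Apply \eqref{fo:displace} at each time $S_i\le\zeta_n$ of Step 2 which belongs to a shared excursion $(\alpha,d)$, with $y=X'_\alpha$. On $E\cap\{D\le S_i+1\}$ we have $d=D\le T_1$, and the maximum of $Z$ on the excursion lies in $[\eta,2\eta)$. Distinct dyadic $\eta$ therefore count distinct excursions. The expectation in \eqref{fo:summable} is thus at least
\[
c\sum_{\eta\text{ admissible}}\beta_{j(\eta)}\,\eta\,\EE N_\eta .
\]
By \eqref{fo:many} and \eqref{fo:diverge}, this forces $\mathfrak m=0$.

Letting $n\to\infty$, we find that $d\bar L$ does not charge $\cR(L')\cap[0,\zeta]$. Since $dM\le d\bar L$ and $dM'$ is carried by $\cR(L')$, the two measures are singular on $[0,\zeta]$. Hence $\TV(M'-M)\ge(\bar L_\zeta-m)^++(\bar L'_\zeta-m')^+$, and $L'\ge L$ gives \eqref{fo:lower}.
\end{proof}

\begin{remark}[Smooth controlled volatility]
The roughness can come from the control alone. Take the analytic, time-independent volatility $\sigma_0\exp(\varepsilon\delta\arctan\ell)$, and the continuous deterministic control $\delta_t=c\,g(t)$, with $g$ as in Theorem \ref{th:vol}(ii) and $c>0$ small. The resulting equation is covered by that theorem. So \eqref{fo:CC} can fail when the control has an arbitrarily small smooth effect on the volatility.
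\end{remark}

\section{Arbitrary Gaps along a Brownian Path}

Throughout this section, $h\in C[0,T]$ is deterministic, $\mu=d\bar W$ and $\mu^h=d\,\overline{W+h}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only. Define
\begin{gather*}
h^*(s)=\max_{0\le v\le s}\bigl(h(v)-\sqrt{s-v}\bigr),\qquad
I_h(t)=\int_0^t\frac{(h^*(s)-h(t))^+}{s^{1/2}(t-s)^{3/2}}\,ds,\\
\Phi(h)=\int_0^T\min\{t^{-1/2},I_h(t)\}\,dt .
\end{gather*}
If $|h(t)-h(s)|\le|t-s|^{1/2}$, then $h^*=h$, and $\Phi$ is a truncated, weighted, one-sided version of the Gagliardo seminorm of $W^{1/2,1}$. In general, the envelope accounts for narrow upward spikes of $h$.

\begin{theorem}[Exact order and singularity criterion]\label{th:BM}
Let $N=\overline{W+h}-\bar W$, and let $\TV^-(N)$ be its negative variation.
\begin{itemize}
\item[(i)] $\EE\,\TV^-(N)\asymp\Phi(h)$. Consequently $\|h\|_\infty+\EE\,\TV(N)\asymp\|h\|_\infty+\Phi(h)$.
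\item[(ii)] The measures $\mu$ and $\mu^h$ are almost surely mutually singular if and only if, for almost every $t\in[0,T]$, one has $I_{\varepsilon h}(t)=\infty$ for all $\varepsilon>0$.
\end{itemize}
\end{theorem}

The proof uses two lemmas.

\subsection{The common part of the two measures}

\begin{lemma}[Density on common records]\label{le:density}
Almost surely, the absolutely continuous part of $\mu^h$ with respect to $\mu$ has density $\one_{\cR(W+h)}$.
\end{lemma}

\begin{proof}
Extend $h$ by a constant after $T$. Let $\tau_a=\inf\{t:W_t>a\}$ and $F(a)=(\overline{W+h})_{\tau_a}$. The map $\bar W$ sends $\mu$ to Lebesgue measure and $\mu^h$ to $dF$. It is injective outside its countably many intervals of constancy. Hence the density in question, evaluated at $\tau_a$, equals $F'(a)$ for almost every $a$. It vanishes off $\cR(W+h)$. We must therefore show that $F'=1$ almost everywhere on $G=\{a:\tau_a\in\cR(W+h)\}$.

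On $G$ we have $F(a)=a+h(\tau_a)$. If $a\in G$ is a density point of $G$ at which $F$ is differentiable, then
\begin{equation}\label{fo:approx}
n\bigl(h(\tau_{a+u/n})-h(\tau_a)\bigr)\longrightarrow cu\qquad\text{in measure on }u\in(0,1),
\end{equation}
with $c=F'(a)-1$. By Fubini's theorem, it is enough to show that for fixed $a$, almost surely, \eqref{fo:approx} holds for no real $c\ne0$.

Condition on $\tau_a=t$. Then $S_u=\tau_{a+u}-t$ is a stable subordinator of index $1/2$. The convergence \eqref{fo:approx} and its limit depend only on the germ of $S$ at $0$. If a nonzero limit had positive probability, Blumenthal's law would make \eqref{fo:approx} hold almost surely with a deterministic $c\ne0$. For an independent uniform variable $U$, we would get $n(h(t+S_{U/n})-h(t))\to cU$ in probability. But $(U,S_{U/n})$ has the law of $(U,n^{-2}U^2S_1)$. So $U$ would be a limit in probability of functions of $U^2S_1$, and thus itself such a function. This is impossible, since $(U,U^2S_1)$ has a density in the plane.
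\end{proof}

\subsection{Crossing an irregular boundary}

Let $R=|B|$, where $B$ is a three-dimensional Brownian motion from $0$, and let $d\QQ=\sqrt{\pi/2}\,R_1^{-1}d\PP$. Under $\QQ$, the process $R$ is a Brownian meander on $[0,1]$ \cite{Im}. For a function $a$ on $[0,1]$, set
\[
P(a)=\QQ\bigl(R_u<a(u)\text{ for some }u\in[0,1]\bigr),\qquad
J(a)=\int_0^1a(u)^+w(u)\,du,
\]
where $w(u)=u^{-3/2}(1-u)^{-1/2}$. For continuous $a$, let $a^\sharp(u)=\max_{u\le v\le1}(a(v)-\sqrt{v-u})$.

\begin{lemma}[Crossing estimate]\label{le:cross}
Let $a$ be continuous with $a(0)=0$. Then $P(a)\asymp1\wedge J(a^\sharp)$. Moreover, $P(a)=1$ if and only if $J((\varepsilon a)^\sharp)=\infty$ for all $\varepsilon>0$.
\end{lemma}

\begin{proof}
By Newton's theorem, $\EE[R_1^{-1}\mid R_u=x]=\EE[(x\vee|B_{1-u}|)^{-1}]$. This is nonincreasing in $x$ and comparable to $(x\vee\sqrt{1-u})^{-1}$. The Gaussian density then gives
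\begin{align}
\QQ(R_u<x)&\asymp\frac{x^3u^{-3/2}}{x\vee\sqrt{1-u}},&&0<x\le\sqrt u,\label{fo:one}\\
\QQ(R_u<x,\ R_v<y)&\lesssim x^3y^3u^{-3/2}(v-u)^{-3/2}(1-v)^{-1/2},&&u<v<1.\label{fo:two}
\end{align}
The upper bound in \eqref{fo:one} holds for all $x>0$. Further, for a stopping time $\tau$ and an $\cF_\tau$-measurable $V\in[\tau,1]$, on the event $\{\tau\le1\}$,
\begin{equation}\label{fo:stay}
\QQ\bigl(R_V\le R_\tau+\sqrt{V-\tau}\bigm|\cF_\tau\bigr)\ge\PP(|B_1|\le1).
\end{equation}
Under $\PP$, this is the triangle inequality. It passes to $\QQ$ because the indicator and the conditional density are both nonincreasing functions of $R_V$, hence positively correlated.

\medskip\noindent\emph{Step 1: a second moment bound.} If $f$ is Borel and $0\le f_u\le\sqrt{u\wedge(1-u)}$, then
\begin{equation}\label{fo:second}
P(f)\gtrsim1\wedge J(f).
\end{equation}
Truncating near $0$, we may assume $0<J(f)<\infty$. Let $Y=\int_{\{f>0\}}f_u^{-2}\one_{\{R_u<f_u\}}du$. By \eqref{fo:one}, $\EE_\QQ Y\asymp J(f)$. For $u<v$, put $k(u,v)=f_u^{-2}f_v^{-2}\QQ(R_u<f_u,R_v<f_v)$.

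If $v\ge2u$, then \eqref{fo:two} gives $k(u,v)\lesssim f_uw(u)f_vw(v)$. If $v<2u$, then $w(u)\lesssim w(v)$. Taking the best of \eqref{fo:two} and the two one-point bounds \eqref{fo:one}, we get
\[
k(u,v)\lesssim\frac{F^2\,w(v)}{\bigl((v-u)\vee F^2\bigr)^{3/2}},\qquad F=f_u\vee f_v .
\]
Where $F=f_v$, integration in $u$ gives at most $Cf_vw(v)$. Where $F=f_u$, we integrate in $v$. On $v\le(1+u)/2$ we have $w(v)\lesssim w(u)$, and the integral is at most $Cf_uw(u)$. On $v>(1+u)/2$ it is at most $Cf_u^2u^{-3/2}(1-u)^{-1}\le Cf_uw(u)$. Thus $\EE_\QQ Y^2\lesssim J(f)^2+J(f)$, and the Cauchy--Schwarz inequality gives \eqref{fo:second}.

\medskip\noindent\emph{Step 2: a covering bound.} Suppose $a^\sharp(0)=0$, and let $f=(a^\sharp)^+$. For $\kappa\ge1$ and $0<\eta\le1$,
\begin{equation}\label{fo:cover}
P(\kappa f\one_{[0,\eta]})\lesssim\kappa^3J(f\one_{[0,\eta]}).
\end{equation}
Indeed, $f_u\ge f_v-\sqrt{v-u}$ for $u\le v$, and in particular $f_v\le\sqrt v$. For each $v\le\eta$ with $f_v>0$, choose $j$ with $4\cdot2^{-j}\le f_v<8\cdot2^{-j}$, and an interval $[u_0,u_1]\ni v$ of the grid of mesh $4^{-j}$ in $[0,1]$. Its left neighbor lies in $[0,\eta]$, and $f\ge2^{-j}$ there. By \eqref{fo:stay} with $V=u_1$, and by \eqref{fo:one},
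\[
\QQ\Bigl(\min_{[u_0,u_1]}R<8\kappa2^{-j}\Bigr)\lesssim\QQ(R_{u_1}\le9\kappa2^{-j})
\lesssim\frac{\kappa^3\,8^{-j}u_1^{-3/2}}{2^{-j}\vee\sqrt{1-u_1}}
\lesssim\kappa^32^{-j}\int_{u_0-4^{-j}}^{u_0}w .
\]
Sum over the distinct intervals chosen, and use $\sum_j2^{-j}\one_{\{f\ge2^{-j}\}}\le2f$, to obtain \eqref{fo:cover}.

\medskip\noindent\emph{Step 3: the two-sided estimate.} For $\theta>0$, let $\tau$ be the first time at which $R\le a^\sharp-\theta$. Let $V$ be the smallest maximizer in the definition of $a^\sharp(\tau)$. By \eqref{fo:stay}, $R_V\le a(V)-\theta$ with conditional probability bounded below. Letting $\theta\downarrow0$ and using $a\le a^\sharp$, we get $P(a)\asymp P(a^\sharp)$.

If $a^\sharp(0)>0$, then $P(a^\sharp)=1$ and $J(a^\sharp)=\infty$, and we are done. Otherwise let $f=(a^\sharp)^+$, so that $f_u\le\sqrt u$. The upper bound is \eqref{fo:cover}. For the lower bound, apply \eqref{fo:second} to $\tilde f_u=f_u\wedge\sqrt{1-u}$. To treat the remainder, let $H$ be the supremum of $f$ on $\{f>\tilde f\}$, with $H=0$ if this set is empty. On this set $u>1/2$ and $u>1-H^2$, so $J(f)\le J(\tilde f)+CH^2$. Applying \eqref{fo:one} at its points gives $P(f)\gtrsim H^2$. Hence $P(f)\gtrsim1\wedge J(f)$.

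\medskip\noindent\emph{Step 4: certain crossing.} Suppose $J((\varepsilon a)^\sharp)<\infty$ for some $\varepsilon$. By monotonicity we may take $\varepsilon\le1$. Then $(\varepsilon a)^\sharp(0)=0$. Apply \eqref{fo:cover} to $\varepsilon a$ with $\kappa=1/\varepsilon$. For small $\eta$, it shows that $R\ge a$ on $[0,\eta]$ with positive probability. On this event $R_\eta>a(\eta)$ almost surely, so $R$ stays above $a$ on $[\eta,1]$ with positive conditional probability. Thus $P(a)<1$.

Conversely, suppose $J((\varepsilon a)^\sharp)=\infty$ for all $\varepsilon$. Since $\QQ\sim\PP$, the event that $R<a$ at arbitrarily small times has probability $0$ or $1$. We show that its probability is positive. If $\limsup_{u\downarrow0}a(u)/\sqrt u>0$, this follows from \eqref{fo:one}. Otherwise choose $\varepsilon\le1$ such that $\varepsilon a(v)\le\sqrt v/2$ on $[0,1]$, and let $f=((\varepsilon a)^\sharp)^+$. Then $f_u\le\sqrt u$. Whenever $f_u>0$, a maximizer $V$ in its definition satisfies $V\le4u/3$ and $a(V)\ge\varepsilon a(V)>0$. For $\eta\le1/2$, apply \eqref{fo:second} to $f\one_{[0,\eta]}$, and then the stopping argument of Step 3. It follows that $R<a$ somewhere in $[0,4\eta/3]$, with probability bounded below independently of $\eta$. Hence $P(a)=1$.
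\end{proof}

\begin{proof}[Proof of Theorem \ref{th:BM}]
By Lemma \ref{le:density},
\[
\TV^-(N)=(\mu-\mu^h)^+([0,T])=\mu\bigl([0,T]\setminus\cR(W+h)\bigr),
\]
and the two measures are singular exactly when $\mu(\cR(W+h))=0$. A time $t$ is not a record of $W+h$ if and only if $W_t-W_{t-u}<h(t-u)-h(t)$ for some $u\le t$.

We use Williams' time reversal in the following form \cite{Wi}: given $\tau_x=t$, the path $(x-W_{t-u})_{u\le t}$ has the law of $(R_u)_{u\le t}$ given $R_t=x$. The explicit densities satisfy $\PP(\tau_x\in dt)\,dx=(2x)^{-1}\PP(R_t\in dx)\,dt$. Since $\mu$ is the image of $dx$ under $x\mapsto\tau_x$, Brownian scaling gives
\begin{equation}\label{fo:palm}
\EE\,\TV^-(N)=\int_0^T\frac{P(a_t)}{\sqrt{2\pi t}}\,dt,\qquad a_t(u)=\frac{h(t-tu)-h(t)}{\sqrt t}.
\end{equation}
We have $a_t^\sharp(u)=(h^*(t-tu)-h(t))/\sqrt t$, so $J(a_t^\sharp)=\sqrt t\,I_h(t)$. The first part of Lemma \ref{le:cross} now gives $\EE\,\TV^-(N)\asymp\Phi(h)$. The rest of (i) follows from $|\TV(N)-2\TV^-(N)|\le2\|h\|_\infty$.

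Since $\EE\,\mu([0,T])=\int_0^T(2\pi t)^{-1/2}dt$, formula \eqref{fo:palm} shows that almost sure singularity is equivalent to $P(a_t)=1$ for almost every $t$. The second part of Lemma \ref{le:cross} gives (ii).
\end{proof}

\section{Rough Gaps along the Controlled Load}

We return to the model of \cite{CC}, and identify the moduli which can replace monotonicity of the gap.

\begin{theorem}[The half-order threshold]\label{th:gap}
Let $\sigma>0$ be constant, and let $\omega$ be a modulus. For a continuous $h$, write $M^h=m\vee\overline{L+h}$.
\begin{itemize}
\item[(i)] Suppose $\int_0^1\omega(r)r^{-3/2}dr<\infty$. For every control and initial state there is a random variable $\Gamma$ such that, almost surely,
\[
\TV(M^h-M)\le3\|h\|_\infty+\Gamma\,[h]_\omega\qquad\text{for all $h$ with }[h]_\omega<\infty .
\]
Moreover $\|\Gamma\|_2\le C\int_0^T\omega(r)r^{-3/2}dr$, uniformly over controls and bounded sets of initial loads.
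\item[(ii)] Suppose the integral diverges. The function $g$ of Lemma \ref{le:g} has $[g]_\omega<\infty$, and for every control, initial state and $\varepsilon>0$, the measures $dM$ and $dM^{\varepsilon g}$ are almost surely mutually singular on $[0,T]$. In particular, $\TV(M^{\varepsilon g}-M)\to2(M_T-m)$ in $L^1$ as $\varepsilon\downarrow0$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $\Gamma=4\sum_{n\ge1}\nu_n\omega(r_n)$. Lemma \ref{le:count} gives the bound on $\|\Gamma\|_2$. In particular, $\nu_n\omega(r_n)\to0$ almost surely, so the last term in Lemma \ref{le:path} vanishes for every $h$ with $[h]_\omega<\infty$. Grouping the excursions by length gives
\[
2\sum_e\osc_eh\le2[h]_\omega\sum_{n\ge1}\nu_n\,\omega(2r_n)\le\Gamma[h]_\omega .
\]
Lemma \ref{le:path} and \eqref{fo:initial} yield the claim.

(ii) We first show that
\begin{equation}\label{fo:gdiv}
\int_0^1\frac{(g(t-u)-g(t))^+}{u^{3/2}}\,du=\infty\qquad\text{for almost every }t .
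\end{equation}
Let $E_j=\{t:\cos(2\pi t/p_j)\le0\}$ and $t\in E_j$. For one third of the values $u\in[p_j,2p_j]$ we have $\cos(2\pi(t-u)/p_j)\ge1/2$. For these $u$, Lemma \ref{le:g}(a) gives
\[
g(t-u)-g(t)\ge\Bigl(\frac12-0.14-\frac2{99}\Bigr)\beta_j\ge\frac{\beta_j}4 .
\]
The integral in \eqref{fo:gdiv} is therefore at least $c\sum_j\beta_jp_j^{-1/2}\one_{E_j}(t)$. For every bounded measurable $E$, we have $|E\cap E_j|\to|E|/2$. By Lemma \ref{le:g}(b), the series cannot be bounded on a set of positive measure. This proves \eqref{fo:gdiv}.

The divergence in \eqref{fo:gdiv} occurs at $u=0$, and $h^*\ge h$ for every $h$. So for every $q\in[0,T)$, the function $\varepsilon g(q+\cdot)/\sigma$ satisfies the criterion of Theorem \ref{th:BM}(ii) on $[0,T-q]$. By Lemma \ref{le:density}, almost every Brownian path $X$ then has the following property. For each rational $q\in[0,T)$, the measure $d(\max_{[q,\cdot]}X)$ does not charge the records of the restriction of $X+\varepsilon g/\sigma$ to $[q,T]$.

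By Girsanov's theorem and localization, the law of $X=W+\sigma^{-1}\int_0^\cdot b_s\,ds$ on $C[0,T]$ is absolutely continuous with respect to Wiener measure. Hence this $X$ has the same property. Between $q$ and the next visit of $L$ to $\ellbar$, we have $L=L_q+\sigma(X-X_q)$. On that interval, $d\bar L\le\sigma\,d(\max_{[q,\cdot]}X)$, and every record of $L+\varepsilon g$ is a record of the restriction above. These countably many intervals cover $\{t>0:L_t>\ellbar\}$, which carries $d\bar L$. Thus $dM$ does not charge $\cR(L+\varepsilon g)$, which carries $dM^{\varepsilon g}$.

It follows that $\TV(M^{\varepsilon g}-M)=(M_T-m)+(M^{\varepsilon g}_T-M^{\varepsilon g}_0)$. This differs from $2(M_T-m)$ by at most $2\varepsilon\|g\|_\infty$.
\end{proof}

\begin{remark}
The null set in (i) does not depend on $h$, so the gap may depend on the whole path of the load. The counterexample in (ii) is deterministic. For a modulus equal to $\sqrt r\,(\log(1/r))^{-\gamma}$ near zero, stability holds exactly when $\gamma>1$.
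\end{remark}

\end{document}
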